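# A SHORT CONVERGENCE PROOF FOR THE INEXACT LOG-EXPONENTIAL REGULARIZATION OF VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Xu and Lv proved that a limit of inexact KKT points of the log-exponential regularization of a mathematical program with vertical complementarity constraints (MPVCC) is Clarke (C-) stationary, provided that the regularization parameter and the tolerance tend to zero and MPVCC-MFCQ holds at the limit. We give a shorter, self-contained proof of this theorem for continuously differentiable data. It consists of one estimate and one passage to the limit. It needs no auxiliary lemma, no splitting of the multipliers into active and inactive parts, and no preliminary proof that they are bounded. Under the same constraint qualification, the argument also covers inexact KKT points of the slack reformulation used in their algorithm.

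*2020 Mathematics Subject Classification.* Primary: 90C30, 90C33; Secondary: 90C46.

*Key words and phrases.* Vertical complementarity constraints, log-exponential regularization, inexact KKT points, C-stationarity, Fritz John conditions.

## 1. Introduction

The subject of this note is the mathematical program with vertical complementarity constraints (MPVCC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & \min\{F_{i1}(z),\dots,F_{il}(z)\}=0, && i=1,\dots,m,\\
& g_i(z)\le 0, && i=1,\dots,p,\\
& h_i(z)=0, && i=1,\dots,q,
\end{aligned}
\tag{1}
$$

with continuously differentiable functions $f,g_i,h_i,F_{ij}:\mathbb R^n\to\mathbb R$. Its stationarity theory goes back to Scheel and Scholtes [8]. The case $l=2$ is the mathematical program with complementarity constraints (MPCC).

A regularization method replaces (1) by smooth problems depending on a parameter $t>0$ and lets $t$ tend to zero; see Scholtes [9]. Yin and Zhang [12] smoothed the minimum in an MPCC by the log-exponential function. Zhang, Lin and Zhang [13] did the same for (1), and obtained C-stationarity when exact KKT points and their multipliers converge. A solver, however, returns only inexact KKT points, and Kanzow and Schwartz [3] showed that this weakens the convergence properties of several MPCC schemes. Pang, Xu and Lv [6, Theorem 3.2] proved that the log-exponential scheme still yields C-stationary limits when the tolerances tend to zero and MPVCC-MFCQ holds at the limit.

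Their proof is the only one of this theorem that we know. It starts with a lemma on the weights that appear in the gradient of the smoothed minimum, and extracts limits of these weights. The multipliers are then split into an active and an inactive family. Boundedness is proved by contradiction along a second subsequence, with a separate case in which only the inactive family survives. A third subsequence produces the multipliers of (1).

Two general approaches are related. Xu, Ye and Zhang [11] obtain Clarke stationarity for a smoothing SQP method through gradient consistency and generalized gradients. Andreani, Haeser, Secchin and Silva [1] introduced asymptotic C-stationarity for MPCC, and Wang, Themelis and Patrinos [10] recently used it for a different smoothing of MPVCC. Our proof needs neither framework. Moreover, without a constraint qualification, limits of the log-exponential scheme need not be asymptotically C-stationary (Example 1).

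We use two observations. First, distributing the multiplier of a smoothed constraint among $F_{i1},\dots,F_{il}$ according to the weights preserves both its sign and its $\ell_1$-norm. Second, $F_{ij}$ differs from the smoothed minimum by exactly $-t$ times the logarithm of its weight. Hence every condition of C-stationarity already holds at the iterates, up to an error that is small relative to the norm of the multipliers. A single normalization finishes the proof.

The individual tools are standard. Normalizing the multipliers together with the coefficient of the objective is the device of McShane [5], and excluding a zero coefficient is the argument of Mangasarian and Fromovitz [4]. Errors measured relative to the multipliers appear in the scaled approximate KKT condition; see [2]. Writing a C-multiplier as a scalar times convex weights goes back to [8] and is also used in [6]. Our contribution is the arrangement around estimate (9) below, which removes the intermediate steps of [6].

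Section 2 contains the definitions, and Section 3 the theorem and its proof. Section 4 treats the slack reformulation, and Section 5 concludes. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the absolute values of all entries. Gradients are taken with respect to $z$, and vector inequalities are componentwise.

## 2. Preliminaries

We begin with the notion of inexactness for a nonlinear program $\min\{f(z)\mid g(z)\le0,\ h(z)=0\}$.

**Definition 2.1.** [3, 6] Let $\varepsilon\ge0$. A point $z$ is an *$\varepsilon$-KKT point* if there are multipliers $\lambda,\mu$ such that, for all $i$,

$$
\Big\|\nabla f(z)+\sum_i\lambda_i\nabla g_i(z)+\sum_i\mu_i\nabla h_i(z)\Big\|_\infty\le\varepsilon,
$$

$$
g_i(z)\le\varepsilon,\qquad |h_i(z)|\le\varepsilon,\qquad \lambda_i\ge-\varepsilon,\qquad |\lambda_i g_i(z)|\le\varepsilon .
$$

For problem (1) and $w=(\alpha,\lambda,\mu,\Gamma)\in\mathbb R\times\mathbb R^p\times\mathbb R^q\times\mathbb R^{m\times l}$, put

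$$
L(z,w)=\alpha f(z)+\sum_{i=1}^p\lambda_i g_i(z)+\sum_{i=1}^q\mu_i h_i(z)-\sum_{i=1}^m\sum_{j=1}^l\Gamma_{ij}F_{ij}(z).
$$

This function is linear in $w$.

**Definition 2.2.** [8] A feasible point $z^*$ of (1) is *weakly stationary* if some $w=(1,\lambda,\mu,\Gamma)$ satisfies, for all $i,j$,

$$
\nabla L(z^*,w)=0,\qquad \lambda_i\ge0,\qquad \lambda_i g_i(z^*)=0,\qquad \Gamma_{ij}F_{ij}(z^*)=0. \tag{2}
$$

It is *C-stationary* if $w$ can be chosen so that, in addition,

$$
\Gamma_{ij}\Gamma_{ij'}\ge0\quad\text{whenever } F_{ij}(z^*)=F_{ij'}(z^*)=0. \tag{3}
$$

**Definition 2.3.** [8] *MPVCC-MFCQ* holds at a feasible point $z^*$ of (1) if the vectors

$$
\nabla h_i(z^*)\quad(i=1,\dots,q),\qquad \nabla F_{ij}(z^*)\quad(F_{ij}(z^*)=0)
$$

are linearly independent, and some $d\in\mathbb R^n$ orthogonal to all of them satisfies $\nabla g_i(z^*)^Td<0$ whenever $g_i(z^*)=0$.

## 3. Convergence of the inexact log-exponential regularization method

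For $t>0$, the regularized problem $NLP(t)$ of [13] is

$$
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \phi_i(z;t)=0\quad(i=1,\dots,m), \tag{4}
$$

where $\phi_i(z;t)=-t\ln\sum_{j=1}^l\exp(-F_{ij}(z)/t)$. Differentiation gives the familiar formula (cf. [7])

$$
\nabla\phi_i(z;t)=\sum_{j=1}^l\nu_{ij}(z;t)\nabla F_{ij}(z),\qquad
\nu_{ij}(z;t)=\frac{\exp(-F_{ij}(z)/t)}{\sum_{\tau=1}^l\exp(-F_{i\tau}(z)/t)}. \tag{5}
$$

The weights $\nu_{i1},\dots,\nu_{il}$ are positive and sum to one. Their denominator is $\exp(-\phi_i(z;t)/t)$, so taking logarithms gives

$$
F_{ij}(z)=\phi_i(z;t)-t\ln\nu_{ij}(z;t). \tag{6}
$$

By Definition 2.1, $z^k$ is an $\varepsilon_k$-KKT point of $NLP(t_k)$ if, for all $i$,

$$
g_i(z^k)\le\varepsilon_k,\qquad |h_i(z^k)|\le\varepsilon_k,\qquad |\phi_i(z^k;t_k)|\le\varepsilon_k, \tag{7}
$$

and there are multipliers $(\lambda^k,\mu^k,\delta^k)$ with

$$
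\|R^k\|_\infty\le\varepsilon_k,\qquad \lambda_i^k\ge-\varepsilon_k,\qquad |\lambda_i^k g_i(z^k)|\le\varepsilon_k, \tag{8}
$$

where

$$
R^k=\nabla f(z^k)+\sum_i\lambda_i^k\nabla g_i(z^k)+\sum_i\mu_i^k\nabla h_i(z^k)-\sum_i\delta_i^k\nabla\phi_i(z^k;t_k).
$$

The following result is [6, Theorem 3.2].

**Theorem 3.1.** *Let $t_k>0$ and $\varepsilon_k\ge0$ tend to zero, let $z^k$ be an $\varepsilon_k$-KKT point of $NLP(t_k)$, and let $z^k\to z^*$. Then $z^*$ is feasible for (1). If MPVCC-MFCQ holds at $z^*$, then $z^*$ is C-stationary.*

**Proof.** Write $\nu_{ij}^k=\nu_{ij}(z^k;t_k)$. Since $\max_j\nu^k_{ij}\in[1/l,1]$, (6) and (7) give $|\min_jF_{ij}(z^k)|\le\varepsilon_k+t_k\ln l$. Together with (7), this shows that $z^*$ is feasible.

Set

$$
\Gamma^k_{ij}=\delta^k_i\nu^k_{ij},\qquad w^k=(1,\lambda^k,\mu^k,\Gamma^k),\qquad r_k=\|w^k\|_1\ge1 .
$$

Then $R^k=\nabla L(z^k,w^k)$ by (5). Since the weights are positive and sum to one, $\Gamma^k_{ij}\Gamma^k_{ij'}\ge0$ and $|\delta^k_i|=\sum_j|\Gamma^k_{ij}|\le r_k$. As $|\nu\ln\nu|\le1$ on $(0,1]$, (6) and (7) yield

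$$
|\Gamma^k_{ij}F_{ij}(z^k)|=|\delta^k_i|\,\big|\nu^k_{ij}\,\phi_i(z^k;t_k)-t_k\,\nu^k_{ij}\ln\nu^k_{ij}\big|\le r_k(\varepsilon_k+t_k). \tag{9}
$$

Along a subsequence, $w^k/r_k$ converges to some $w=(\alpha,\lambda,\mu,\Gamma)$ with $\|w\|_1=1$ and $\alpha\ge0$. Its entries inherit the inequalities $\Gamma_{ij}\Gamma_{ij'}\ge0$, so (3) holds. Dividing (8) and (9) by $r_k$ and passing to the limit gives (2).

Suppose that $\alpha=0$. By (2), only active constraints have nonzero multipliers. Multiplying $\nabla L(z^*,w)=0$ by the vector $d$ of Definition 2.3 therefore leaves $\sum_{i:\,g_i(z^*)=0}\lambda_i\nabla g_i(z^*)^Td=0$, which forces $\lambda=0$. Linear independence then gives $\mu=0$ and $\Gamma=0$, contrary to $\|w\|_1=1$. Hence $\alpha>0$, and $w/\alpha$ satisfies Definition 2.2. $\square$

**Remark 1.** The proof gives three further facts.

(i) MPVCC-MFCQ enters only in the last paragraph. Without it, $z^*$ still satisfies the Fritz John form of C-stationarity: (2) and (3) hold for some $w\ne0$ with $\alpha\ge0$.

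(ii) Under MPVCC-MFCQ the multipliers are bounded. Indeed, $r_k=1+\|(\lambda^k,\mu^k,\delta^k)\|_1$, and every subsequence has a further subsequence along which $1/r_k$ has a positive limit.

(iii) Condition (8) is used only after division by $r_k$. Thus Theorem 3.1, (i) and (ii) remain true if $\varepsilon_k$ is replaced by $\varepsilon_kr_k$ in (8), with (7) unchanged.

The next example shows that the factor $r_k$ in (9) cannot be omitted in general. It also shows that MPVCC-MFCQ cannot be replaced by the assumption that all data are affine, even for exact KKT points.

**Example 1.** Consider

$$
\min\ z_2\quad\text{s.t.}\quad \min\{z_1,\,1+z_2\}=0,\qquad \min\{z_1,\,1-z_2\}=0 .
$$

Put $a=\exp(-1/t)$ and $z(t)=(-t\ln(1-a),\,0)$. At $z(t)$ we have $\phi_1=\phi_2=0$, and both constraints have the weights $(1-a,a)$. Hence

$$
\nabla\phi_1=(1-a,\,a)^T,\qquad \nabla\phi_2=(1-a,\,-a)^T,
$$

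and $z(t)$ is a KKT point of $NLP(t)$ with $\delta_1=-\delta_2=1/(2a)$. As $t\to0$, it converges to the origin, while $\Gamma_{12}F_{12}(z(t))=1/2$ for every $t$.

Both active gradients at the origin equal $(1,0)^T$, whereas $\nabla f=(0,1)^T$. So MPVCC-MFCQ fails, and the origin is not even weakly stationary. Nor is it asymptotically C-stationary in the sense of [10, Definition 2.3]. That definition forces the multipliers of the inactive functions $1\pm z_2$ to vanish eventually, which leaves the second component of the Lagrangian gradient equal to $1$.

## 4. $\varepsilon$-KKT points of the slack reformulation

The algorithm in [6, Section 4] works with the variables $x=(\bar y,y,s)$, where $z=\bar y-y$, and with the problem

$$
\min\ f(z)\quad\text{s.t.}\quad H(x;t):=\big(g(z)+s,\ h(z),\ \phi(z;t)\big)=0,\qquad x\ge0. \tag{10}
$$

Let $(\lambda^k,\mu^k,-\delta^k)$ be the multipliers of $H$, and let $\omega^k=(\omega^{1,k},\omega^{2,k},\omega^{s,k})$ be those of $x\ge0$. The $\varepsilon_k$-KKT conditions of (10) at $t=t_k$ read

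$$
\begin{gathered}
\big\|(R^k-\omega^{1,k},\ -R^k-\omega^{2,k},\ \lambda^k-\omega^{s,k})\big\|_\infty\le\varepsilon_k,\qquad \|H(x^k;t_k)\|_\infty\le\varepsilon_k,\\
x_i^k\ge-\varepsilon_k,\qquad \omega_i^k\ge-\varepsilon_k,\qquad |x_i^k\omega_i^k|\le\varepsilon_k\quad\text{for all } i.
\end{gathered}
\tag{11}
$$

To pass from (11) back to $NLP(t_k)$, a second boundedness theorem is proved in [6, Theorem 4.2]. Remark 1(iii) makes this step unnecessary.

**Corollary 1.** *Let $t_k>0$ and $\varepsilon_k\ge0$ tend to zero, let (11) hold for every $k$, and let $z^k=\bar y^k-y^k\to z^*$. Then $z^*$ is feasible for (1). If MPVCC-MFCQ holds at $z^*$, then $z^*$ is C-stationary and $(\lambda^k,\mu^k,\delta^k,\omega^k)$ is bounded.*

**Proof.** From (11) we get $\|R^k\|_\infty\le2\varepsilon_k$, $\lambda^k_i\ge-2\varepsilon_k$ and $g_i(z^k)\le2\varepsilon_k$. With $r_k=1+\|(\lambda^k,\mu^k,\delta^k)\|_1$, we also have

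$$
|\lambda_i^kg_i(z^k)|=\big|\lambda_i^k(g_i(z^k)+s_i^k)-(\lambda_i^k-\omega_i^{s,k})s_i^k-\omega_i^{s,k}s_i^k\big|\le(1+|s_i^k|)\,\varepsilon_kr_k .
$$

The slacks are bounded, because $|s_i^k|\le|g_i(z^k)|+\varepsilon_k$. Hence, for some constant $C$, (7) holds with $C\varepsilon_k$ and (8) holds with $C\varepsilon_kr_k$. Remark 1(iii) gives feasibility and, under MPVCC-MFCQ, C-stationarity and the boundedness of $(\lambda^k,\mu^k,\delta^k)$. The first inequality in (11) then bounds $\omega^k$. $\square$

## 5. Conclusion

We have reproved the theorem of Pang, Xu and Lv at full strength. Under MPVCC-MFCQ at the limit, inexact KKT points of the log-exponential regularization converge only to C-stationary points as $t_k$ and $\varepsilon_k$ tend to zero, with no relation required between the two rates. The proof reduces to estimate (9) and one normalization. Under the same assumptions, boundedness of the multipliers and the result for the slack reformulation follow as consequences.

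## REFERENCES

[1] R. Andreani, G. Haeser, L. D. Secchin and P. J. S. Silva, New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences, *SIAM Journal on Optimization*, **29** (2019), 3201–3230.

[2] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, Strict constraint qualifications and sequential optimality conditions for constrained optimization, *Mathematics of Operations Research*, **43** (2018), 693–717.

[3] C. Kanzow and A. Schwartz, The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, *Mathematics of Operations Research*, **40** (2015), 253–275.

[4] O. L. Mangasarian and S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, *Journal of Mathematical Analysis and Applications*, **17** (1967), 37–47.

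[5] E. J. McShane, The Lagrange multiplier rule, *American Mathematical Monthly*, **80** (1973), 922–925.

[6] L. Pang, N. Xu and J. Lv, The inexact log-exponential regularization method for mathematical programs with vertical complementarity constraints, *Journal of Industrial and Management Optimization*, **15** (2019), 59–79.

[7] H. D. Qi and L. Z. Liao, A smoothing Newton method for extended vertical linear complementarity problems, *SIAM Journal on Matrix Analysis and Applications*, **21** (1999), 45–66.

[8] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research*, **25** (2000), 1–22.

[9] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **11** (2001), 918–936.

[10] J. Wang, A. Themelis and P. Patrinos, A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints, preprint, arXiv:2610.18048, 2026.

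[11] M. Xu, J. J. Ye and L. Zhang, Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs, *SIAM Journal on Optimization*, **25** (2015), 1388–1410.

[12] H. Yin and J. Zhang, Global convergence of a smooth approximation method for mathematical programs with complementarity constraints, *Mathematical Methods of Operations Research*, **64** (2006), 255–269.

[13] J. Zhang, S. Lin and L. W. Zhang, A log-exponential regularization method for a mathematical program with general vertical complementarity constraints, *Journal of Industrial and Management Optimization*, **9** (2013), 561–577.
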